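# Effective Dimension in Pruned Quantum Neural Networks: A Sharp Threshold at Tie Width Six

Claude

*Autonomous unpublished manuscript*

## Abstract

Ground state preparation with quantum neural networks (QNNs) is expected to be cheap when symmetry confines the variational state to a subspace of small effective dimension $d_{\rm eff}$. Symmetric pruning aims at this regime by keeping the Pauli terms of the Hamiltonian and tying their parameters. We show that what it can deliver depends on the *width* of the ties: the number of commuting Pauli rotations that share an angle, once a common stabilizer control is factored out.

If all widths are at most five and the input is a stabilizer state, a classical algorithm finds the effective subspace and its lowest energy in time polynomial in $d_{\rm eff}$ and the instance size. At width six this is impossible unless P = NP. We construct local Hamiltonians for which tying lowers $d_{\rm eff}$ from $2^{\Omega(n)}$ to $O(n)$ and keeps the ground state reachable, yet the ground energy is NP-hard. In a second family the energy is BQP-complete and the tied ansatz finds it efficiently. In a third, the tied ansatz needs exponentially many layers. With extra qubits and larger ties, all three examples arise from the automorphism group of the Hamiltonian.

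## 1 Introduction

Preparing the ground state of an $n$-qubit Hamiltonian is a basic task in quantum simulation. A QNN attempts it by training a parameterized circuit. Convergence guarantees for this training rely on over-parameterization, and for an unstructured circuit they require exponentially many parameters [2, 3].

Wang et al. [1] replace $2^n$ in these estimates by the dimension $d_{\rm eff}$ of an invariant subspace containing the variational states. Assuming that the circuit matches the Haar measure on this subspace up to fourth moments, they obtain a critical parameter count and a convergence time polynomial in $d_{\rm eff}$. They also propose symmetric pruning (SP) to lower $d_{\rm eff}$ automatically, with a view to classically intractable problems.

This raises two questions. Can a classical computer also achieve a cost polynomial in $d_{\rm eff}$? Can the QNN achieve it without the Haar assumption? Diagonalizing a small matrix does not answer the first question, because the subspace is not given and its vectors may have exponentially many nonzero amplitudes.

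**Contributions.**

1. For ties of width at most five and a stabilizer input, the effective subspace has a basis of stabilizer states. A classical algorithm finds this basis without being told any symmetry (Theorem 1).
2. The number five is optimal unless P = NP. At width six we give NP-hard instances, BQP-complete instances, and an unconditional exponential depth bound, all with $d_{\rm eff}=O(n)$ (Theorem 2).
3. With extra qubits and larger ties, these examples can be produced by the automorphism rule of SP itself (Theorem 3).

| | Assumption | Conclusion |
|---|---|---|
| Wang et al. [1] | Haar moments on the subspace | QNN cost ${\rm poly}(d_{\rm eff})$ |
| Lie-algebraic simulation [6, 8] | Small algebra with a tractable basis | Efficient classical simulation |
| Anschuetz et al. [7] | Permutation invariance | Efficient classical simulation |
| **Theorem 1** | Width $\le5$, stabilizer input | Classical cost polynomial in $d_{\rm eff}$ and instance size |
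| **Theorem 2** | Width $\le6$, $d_{\rm eff}=O(n)$ | NP-hard; depth can be $2^{\Omega(n)}$ |

*Table 1: When a small dimension bounds the cost.*

## 2 Tie width decides whether effective dimension bounds the cost

### 2.1 Problem setup

**Tied ansätze.** A *tie* $\mathcal T$ is a set of pairwise commuting signed Pauli strings, no two equal up to sign. Its *generator* is $G=\sum_{P\in\mathcal T}P$. Thus $e^{-i\theta G}$ is a product of Pauli rotations sharing one angle.

An instance consists of an input $|\psi_0\rangle$ and a Hamiltonian with rational coefficients whose Pauli terms are partitioned into ties:
$$H=\alpha_0I+\sum_{a=1}^K\alpha_aG_a,\qquad U(\boldsymbol\theta)=\prod_{\ell=1}^L\prod_{a=1}^Ke^{-i\theta_{\ell a}G_a}.$$
The ground energy is $E_0$. The *untied* ansatz gives each string its own parameter.

**Definition 1 (Width).** Let $\mathcal S$ be the group of Pauli operators $Q$ with $Q\mathcal T=\mathcal T$. The *width* of $\mathcal T$ is $w=|\mathcal T|/|\mathcal S|$.

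Every element of $\mathcal S$ is a product of two elements of $\mathcal T$, and $-I\notin\mathcal S$. So $\mathcal S$ is an efficiently computable stabilizer group. If $\Pi$ is its code projector and $P_1,\dots,P_w$ represent its cosets in $\mathcal T$, then
$$G=|\mathcal S|\,\Pi\,(P_1+\dots+P_w).\tag{1}$$
A tie of width $w$ therefore consists of $w$ commuting rotations under a common control. Width never exceeds the *size* $|\mathcal T|$. The hopping term $XX+YY$ has width one, as do Jordan–Wigner excitation generators. The exchange term $XX+YY+ZZ$ has width three.

**Definition 2 (Effective subspace).** $V^*$ is the smallest subspace that contains $|\psi_0\rangle$ and is invariant under every $G_a$. Its dimension is $d_{\rm eff}$.

The Hamiltonian preserves $V^*$. Hence $V^*$ contains a ground state whenever some variational state overlaps the ground space. In that case it is the smallest subspace allowed by [1, Definition 2].

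### 2.2 Width at most five

**Theorem 1.** *Suppose that $|\psi_0\rangle$ is a stabilizer state and every tie has width at most five. Then $V^*$ has a basis of stabilizer states, which a deterministic classical algorithm finds in time polynomial in $d_{\rm eff}$ and the instance size.*

*The algorithm also computes, to error $\epsilon$, the lowest eigenvalue of $H$ on $V^*$ and the energy and gradient of any $L$-layer circuit. This adds a factor ${\rm poly}(L,\log(1/\epsilon))$.*

The proof is in Appendix A. It replaces each generator by stabilizer operations that span the same algebra.

**Remark.** Under these hypotheses, a QNN with $d_{\rm eff}^{\Omega(1)}$ parameters can be simulated with polynomial overhead. No polynomial improvement of the critical point in [1] changes this. The dynamical Lie algebra on the full Hilbert space may be exponentially large.

### 2.3 Width six

Call a family of instances *well pruned* if it has the following properties.

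- $H$ is 7-local with polynomially bounded coefficients, and the input is $|0^n\rangle$.
- Every tie has width at most six and size at most eight.
- $d_{\rm eff}=O(n)$, while the untied ansatz has effective dimension $2^{\Omega(n)}$.
- The ground state is unique and lies in $V^*$, and $H|_{V^*}$ has gap at least $0.99$.
- The ansatz generates every unitary on $V^*$.

**Theorem 2.** *There are efficiently constructible well-pruned families with each of the following properties.*

*(a) Distinguishing $E_0\le1$ from $E_0\ge1.99$ is NP-hard.*

*(b) Distinguishing $E_0\le0.31$ from $E_0\ge0.44$ is BQP-complete. The tied ansatz with $O(n)$ layers reaches energy at most $E_0+0.02$ after a constant-size grid search over three angles.*

*(c) The full Hamiltonian has gap at least $0.99$, but the tied ansatz needs $2^{\Omega(n)}$ layers to reach energy $E_0+1/2$, whatever the parameters.*

The proof is in Appendix B. Its main ingredient is a six-string tie that advances a clock only on the $+1$ eigenspace of $X\otimes CZ$. Together with Pauli filters, this tie implements a Toffoli gate while adding only a constant to $d_{\rm eff}$.

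**Remark.** (i) By part (a), Theorem 1 does not extend to width six unless P = NP. A quantum algorithm with the same running time would give NP $\subseteq$ BQP. (ii) Part (c) does not contradict [1, Theorem 2]. It shows that the Haar assumption there cannot be replaced by controllability and a spectral gap. (iii) The threshold is exact in width. In terms of size, five is easy and eight is hard, and we do not settle sizes six and seven.

## 3 Symmetric pruning with automorphism ties

SP ties parameters using ${\rm Aut}(H)=\{\pi\in S_n:\pi H\pi^{-1}=H\}$. The rule is described in [1] for one- and two-qubit terms. For general local terms, we take the ties to be the orbits of this group.

Theorem 1 applies to a stabilizer input whenever $|{\rm Aut}(H)|\le5$ and the terms within each orbit commute. This includes the open Ising chain studied in [1]. In general, however, ties that come from spatial symmetry are no easier than other ties.

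**Theorem 3.** *Each instance in Theorem 2 can be converted in polynomial time into an $O(1)$-local Hamiltonian $\widetilde H$ on $O(n)$ qubits, with polynomially bounded coefficients and a product input, such that:*

1. *The terms within each ${\rm Aut}(\widetilde H)$-orbit commute.*
2. *With these orbits as ties, the effective subspace is a copy of $V^*$. On it, $\widetilde H$ acts as $H$, and the generators are twice the original ones, together with some scalars.*
3. *The ground energy is $E_0$.*

*The hardness results and the depth bounds of Theorem 2 therefore hold for SP.*

The proof is in Appendix C. The new input breaks the symmetry, and the ground state is unique only up to automorphisms. The orbits reduce to the original ties once the added qubits are replaced by their fixed values.

## 4 Related work

**Classical simulation of symmetric QNNs.** Sauvage et al. [4] also tie parameters along orbits. Cerezo et al. [5] argue that the small subspaces behind provable trainability often permit classical simulation. Explicit simulators cover small Lie algebras with tractable bases, permutation symmetry, and bounded Hamming weight [6–9]. Theorem 1 instead discovers the subspace from the generators. For untied strings, this is essentially qubit tapering [10].

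The closest precedent for the number five is due to Bravyi et al. [11, Theorem 2]. They show that $m\le5$ copies of a single-qubit state have stabilizer rank at most $m+1$. Rank bounds of this kind multiply from gate to gate. Our decomposition stays inside the algebra of the generator, so the number of states needed never exceeds $d_{\rm eff}$.

**Hardness of variational problems.** Optimizing a fixed circuit is NP-hard even on logarithmically many qubits [12], where the ground energy itself is easy. Estimating the ground energy from a guiding state is BQP-complete [13]. Neither result concerns the threshold studied here.

Our construction uses several known ideas: the Feynman–Kitaev clock [14], gates induced by sequences of anticommuting operators [15, 16], the invariant planes of two projectors [17], and the hybrid argument for search [18]. The new step is to realize the computation with ties of width six, each of which preserves a subspace of dimension $O(n)$.

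## 5 Conclusions

For commuting ties and stabilizer inputs, effective dimension bounds the classical cost up to width five. At width six, a small effective dimension is compatible both with universal quantum computation and with exponential depth. It remains to decide sizes six and seven, and to treat orbits whose terms do not commute.

## Appendix A: Proof of Theorem 1

A *stabilizer operation* is a product of Clifford gates and Pauli projectors $(I\pm P)/2$. It maps a stabilizer state to a multiple of a stabilizer state, possibly zero. The result, including its phase, can be computed exactly in polynomial time. So can the inner product of two stabilizer states [11, Section 4].

**Lemma 1.** *For a generator $G$ of width at most five, one can efficiently find at most six stabilizer operations which, together with $I$, span exactly the polynomials in $G$.*

**Proof of Theorem 1.** By Lemma 1, a subspace is invariant under $G_a$ exactly when it is invariant under the associated operations.

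Start a list with $|\psi_0\rangle$. Apply each of the at most $6K$ operations to each listed state. Append the normalized result whenever it is linearly independent of the list. Every listed state lies in $V^*$, so at most $6Kd_{\rm eff}$ candidates are examined. The final span is invariant and contains the input, so it equals $V^*$.

Independence is tested with Gram determinants. Each Gram entry is $0$ or $2^{-j/2}e^{i\pi k/4}$ with $0\le j\le n$. Exact arithmetic in $\mathbb Q(e^{i\pi/4})$ therefore takes polynomial time. The matrix elements of any Pauli string between listed states are inner products of the same kind.

It remains to control precision. Let $\Gamma$ be the final Gram matrix and $d=d_{\rm eff}$. The number $2^{nd}\det\Gamma$ is a nonzero element of $\mathbb Z[\sqrt2]$. By Hadamard's inequality, its Galois conjugate has modulus at most $2^{nd}d^{d/2}$. Their product is a nonzero integer, so
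$$\det\Gamma\ge2^{-2nd}d^{-d/2}.$$
Since $\|\Gamma\|\le d$, polynomially many extra bits suffice to orthonormalize the basis. This gives $H|_{V^*}$ and every $G_a|_{V^*}$ as $d\times d$ matrices. Eigenvalues, energies and gradients then follow by standard linear algebra. ∎

### A.1 Proof of Lemma 1

Write $G$ as in (1). Let $F_k$ project onto the subspace where exactly $k$ of the $P_j$ equal $-1$. On the range of $\Pi F_k$, the generator equals $|\mathcal S|(w-2k)$, and it vanishes on $\ker\Pi$. The polynomials in $G$ are thus spanned by $I$ and the operators $\Pi F_k$ with $k\ne w/2$.

Both $F_0$ and $F_w$ are products of Pauli projectors. Moreover,
$$C=\sum_ki^kF_k=\prod_j\Big(\frac{I+P_j}2+i\,\frac{I-P_j}2\Big)$$
is a Clifford unitary. We take $\Pi F_0$ and $\Pi F_w$, which suffice for $w\le2$, and add the following operations.

- For $w=4$, add $\Pi F_{\rm odd}$ and $\Pi CF_{\rm odd}$, where $F_{\rm odd}=(I-P_1P_2P_3P_4)/2$. These equal $\Pi(F_1+F_3)$ and $i\Pi(F_1-F_3)$.
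- For $w=3,5$, add $\Pi C^j$ for $j=0,1,2,3$. These are polynomials in $G$ because $w$ is odd. The values $i^k$ with $1\le k\le w-1$ are distinct, so a Vandermonde system recovers each remaining $\Pi F_k$. ∎

At $w=6$, this list no longer separates $k=1$ from $k=5$.

## Appendix B: Proof of Theorem 2

For commuting Hermitian involutions $A$ and $B$, put
$$\Lambda(A,B)=\tfrac12(I+A+B-AB).$$
This operator equals $-1$ where $A=B=-1$, and $+1$ elsewhere. A *gate* is $\Lambda(A,B)$ with $A=\Lambda(P,P')$, where $P,P',B$ are $X$ or $Z$ operators on three distinct qubits.

With two control ancillas fixed to $|1\rangle$, these gates include NOT, CNOT and Toffoli. They also give Hadamard gates in pairs, since
$$\Lambda(Z_1,Z_2)\,\Lambda(X_1,X_2)\,\Lambda(Z_1,Z_2)={\rm Had}^{\otimes2}\,{\rm SWAP}.$$
A spare qubit can absorb the second Hadamard. Toffoli and Hadamard suffice for BQP [19], so these gates do too.

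Call a tie *small* if it has width at most six, size at most eight and strings of weight at most five, and if it uses only one of the letters $X,Z$ on each qubit. A *term* is a real multiple of the generator of a small tie. We use two lemmas, proved in the next two subsections.

**Lemma 2.** *Take a circuit of $g$ gates on a register $\mathcal D$, and let $C_j$ be the product of its first $j$ gates. Put $T=6g+1$. After adding $O(g)$ qubits, there is a subspace*
$$\mathcal L\cong\mathbb C^{T+1}\otimes\mathbb C^2\otimes\mathcal D$$
*in which each $|0\rangle|0\rangle|x\rangle$ is a known computational basis state. Write $\nu_s=|s\rangle\langle s|$ and $h_t=|t\rangle\langle t-1|+|t-1\rangle\langle t|$. Each of the following operators is the restriction of an explicit term that preserves $\mathcal L$:*

1. *$h_t\otimes(I+\sigma_t)\otimes I$, where $\sigma_1,\dots,\sigma_T$ repeats the pattern $Z,I,X,I,Z,X$;*
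2. *$\nu_s\otimes\sigma\otimes I$, for $\sigma\in\{I,X,Z\}$;*
3. *$\nu_{6j}\otimes I\otimes C_j^\dagger|z\rangle\langle z|_qC_j$, for a data qubit $q$ and $z\in\{0,1\}$.*

*The term in item 1 contains a single-qubit string $X_t$, on a different qubit for each $t$. There are also $O(g)$ terms, called checks, which vanish on $\mathcal L$ and whose sum is at least $I$ on $\mathcal L^\perp$.*

**Lemma 3.** *Let $\Delta$ be the Laplacian of a connected graph on $D$ vertices with edge weights at least one, and let $u$ be the uniform unit vector. Then $\Delta+|x\rangle\langle x|\ge D^{-2}$ for every vertex $x$. If $0\le Y\le D$ on $\mathbb C^D\otimes W$ and $M=\langle u|Y|u\rangle$, then*
$$200D^4\,\Delta\otimes I+Y\ \ge\ (M-0.01)\oplus100D^2$$
*with respect to the decomposition $(u\otimes W)\oplus(u^\perp\otimes W)$.*

**Proof of Theorem 2.**

*The instance.* The data register has $m$ free qubits and some ancillas. Let $\mathcal C\cong(\mathbb C^2)^{\otimes m}$ be the subspace where the ancillas have prescribed basis values. Say that a circuit $C$ *measures* a projector $\Omega$ if $C^\dagger|1\rangle\langle1|_{\rm out}C$ preserves $\mathcal C$ and restricts to $\Omega$ there. Fix such a circuit and put $p=\langle0^m|\Omega|0^m\rangle$. We assume that either $0<p<1$ or $\Omega=0$.

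Let $O$ be a reversible OR circuit of $O(m)$ gates, which measures $I-|0^m\rangle\langle0^m|$. Apply Lemma 2 to the circuit that runs $O$, then $O^{-1}$, then $C$. Let $s_1$ and $s_2$ be the clock values at the ends of $O$ and $C$. Item 3 supplies two *probes* $\nu_{s_i}\otimes I\otimes R_i$, where on $\mathcal C$
$$R_1=I-|0^m\rangle\langle0^m|,\qquad R_2=I-\Omega.$$

Put $D=2(T+1)$. Let $\delta_t=I+Z$ if $\sigma_t=Z$, and $\delta_t=2I$ otherwise. Then
$$\Delta=\sum_s\nu_s\otimes(I-X)+\sum_t\big[(\nu_{t-1}+\nu_t)\otimes\delta_t-h_t\otimes(I+\sigma_t)\big]$$
is the Laplacian of a connected graph on $D$ vertices, with weights one and two. Let $N$ count the ancillas with wrong values. A combination of the terms in Lemma 2 gives
$$H|_{\mathcal L}=200D^4\,(\Delta\otimes I+\nu_0\otimes I\otimes N)+Y,$$
$$Y=(T+1)\,(\nu_{s_1}\otimes I\otimes R_1+2\,\nu_{s_2}\otimes I\otimes R_2).$$
Add the checks with a polynomially large coefficient, so that $H\ge3$ on $\mathcal L^\perp$.

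Different ties may share a string. To separate them, give each tie two private qubits in $|00\rangle$ and multiply its strings by $ZZ$ on those qubits. Add a polynomially large multiple of $I-Z$ on each private qubit, so that every other value of these conserved qubits has energy at least $3$. Each new string $Z$ forms its own tie. All strings now have weight at most seven.

The input is $|0\rangle|0\rangle|0^m\rangle$ with correct ancillas. Conjugating by $X$ gates makes it $|0^n\rangle$ and changes only signs. We have $n=\Theta(T)$. The strings $X_t$ show that the untied effective dimension is at least $2^T$.

*The effective subspace.* Let $W={\rm span}\{|0^m\rangle,\Omega|0^m\rangle\}$. Every generator preserves $\mathbb C^D\otimes W$.

Call $|s\rangle\otimes\mathbb C^2$ a *slice*. For a slice next to a step with $\sigma_t=Z$, all three terms of item 2 occur in $\Delta$, and they generate $U(2)$ on that slice. Every other slice can be swapped with such a slice through a step with $\sigma_t=I$.

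Conjugating by slice unitaries, we can obtain the rotations generated by $h_t\otimes|0\rangle\langle0|$ at every step. When $\sigma_t=I$, we do this by combining $h_t\otimes I$ with its conjugate $h_t\otimes Z$. Thus any two-level unitary on consecutive basis vectors of $\mathbb C^D$ costs $O(1)$ ansatz gates. These unitaries generate $U(D)\otimes I$, and $O(D)$ of them carry any known unit vector of $\mathbb C^D$ to any other.

If $\Omega=0$, then $\dim W=1$ and this is already the full unitary group. Otherwise $R_1$ and $R_2$ are rank-one projectors on the plane $W$, with ${\rm Tr}(R_1R_2)=p$. The operators $I,R_1,R_2,i[R_1,R_2]$ then span the Hermitian operators on $W$. Conjugating the probes and their commutator by $U(D)\otimes I$ shows that the Lie algebra is all of $\mathfrak u(2D)$. In both cases $V^*=\mathbb C^D\otimes W$, and $d_{\rm eff}=O(n)$.

*The ground state.* The subspace with wrong ancillas is invariant, and Lemma 3 gives it energy at least $200D^2$. On $\mathcal C$, we apply Lemma 3 with $M=R_1+2R_2$. The trial state $u\otimes w$ has energy exactly $\langle w|M|w\rangle$.

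If $\Omega=0$, then $M=2$ on $W$ and $M=3$ on $\mathcal C\ominus W$. The ground state is therefore unique and lies in $V^*$, the gap is at least $0.99$, and $1.99\le E_0\le2$.

Now let $0<p<1$. On $W$, the matrix $M$ has trace $3$ and determinant $2(1-p)$. Its eigenvalues are
$$\mu_\pm=\tfrac12\big(3\pm\sqrt{1+8p}\big),\qquad\mu_-\le1,\quad\mu_+\ge2.$$
So $H|_{V^*}$ has lowest eigenvalue in $[\mu_--0.01,\mu_-]$ and gap at least $0.99$.

On $\mathcal C\ominus W$ we have $R_1=I$. The energy there is at least the lowest eigenvalue $\lambda$ of $200D^4\Delta+(T+1)\,\nu_{s_1}\otimes I$. By Perron–Frobenius, the corresponding unit eigenvector $v$ has positive entries. The state $v\otimes\Omega|0^m\rangle/\sqrt p$ lies in $V^*$ and has energy
$$\lambda-p\,(T+1)\,\langle v|\nu_{s_1}\otimes I|v\rangle<\lambda.$$
Hence the global ground state is unique and lies in $V^*$, with
$$\mu_--0.01\le E_0\le\mu_-.\tag{2}$$
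The instances are therefore well pruned.

*Part (a).* Pad a Boolean formula so that it has an even number $m$ of variables and is not a tautology. Let $C$ apply Hadamards to the variables and then evaluate the formula reversibly. If the formula is unsatisfiable, then $\Omega=0$ and $E_0\ge1.99$. Otherwise $0<p<1$ and $E_0\le1$.

*Part (b).* Take a BQP circuit with acceptance probability at least $2/3$ or at most $1/3$. Modify it so that, with probability $1/2$, it outputs a fair coin instead. Count all its qubits as free, except for the two fixed controls. Then $p\in[7/12,3/4]$ or $p\in[1/4,5/12]$. By (2), $E_0\le0.31$ or $E_0\ge0.44$, respectively.

By moving the clock to $s_i$ and applying the probe, the ansatz implements $e^{-i\theta R_i}$ on $W$. We claim that the three rotations $R_2,R_1,R_2$ reach every state of $W$ up to phase.

Since $p\in[1/4,3/4]$, the two Bloch axes make an angle between $60^\circ$ and $120^\circ$. The initial state is a pole of the first axis. The first two rotations therefore reach the whole cap of radius $120^\circ$ about this pole. The cap is connected and contains both poles of the second axis, so it meets every circle about that axis. The third rotation then covers the sphere.

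Finally, move the $\mathbb C^D$ factor to $u$. The circuit has $O(n)$ gates, and all but three angles are known in advance. Its energy $\langle w|M|w\rangle$ is Lipschitz in those three angles, with an absolute constant. Some point of a constant-size grid thus has energy at most $\mu_-+0.01\le E_0+0.02$. Estimating the grid energies with polynomially many measurements decides the problem, which proves membership in BQP.

*Part (c).* Take $m$ even and $\Omega=|+^m\rangle\langle+^m|$. Then $p=2^{-m}$ and $n=\Theta(m)$. Here $M=3$ on $\mathcal C\ominus W$, so the full gap is at least $0.99$.

Drop the first probe and apply Lemma 3 on the range of $R_2$. This gives $H\ge1.99\,(I-\Omega)$ on $V^*$. A state $\psi\in V^*$ with energy at most $E_0+1/2\le1.5$ therefore has $\|\Omega\psi\|>0.49$.

On $V^*$, every generator except the first probe commutes with $\Omega$. The gate of that probe has the form $I+(e^{-i\theta}-1)\,\nu_{s_1}\otimes I\otimes R_1$. Its commutator with $\Omega$ has norm at most $2\sqrt p$. Initially $\|\Omega\psi\|=\sqrt p$, so after $L$ layers
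$$\|\Omega\psi\|\le(2L+1)\,2^{-m/2}.$$
Hence $L=2^{\Omega(n)}$. ∎

### B.1 Proof of Lemma 2

*The clock.* Encode $|s\rangle$ as $|1^{s+1}0^{T+1-s}\rangle$ on qubits $0,\dots,T+1$. Put $\kappa_t=-Z_{t-1}Z_{t+1}$. It equals $+1$ when $s\in\{t-1,t\}$, and $-1$ on the other clock states. On these states,
$$h_t=\tfrac12X_t(I+\kappa_t),\qquad\nu_s=\tfrac12(I-Z_sZ_{s+1}).$$

*The six steps.* Add one qubit $r$, shared by all gates, and a private helper qubit $b$ for each gate. A gate $\Lambda(A,B)$ with $A=\Lambda(P,P')$ occupies six consecutive steps. In each row, $t$ is the index of that step.

| Step | Generator | $S_t$ | $W_t$ |
|---|---|---|---|
| 1 | $X_t(I+\kappa_t)(I+Z_r)$ | $Z_r$ | $\Lambda(Z_r,A)$ |
| 2 | $X_t(I+\kappa_t)(I+P'+X_b-P'X_b)$ | $I$ | $I$ |
| 3 | $X_t\,[\,I+\kappa_t+X_r(I+\kappa_tZ_b+P-PZ_b)\,]$ | $X_rA$ | $\Lambda(X_rA,B)$ |
| 4 | $X_t(I+\kappa_t)(I+P'+X_b-P'X_b)$ | $I$ | $I$ |
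| 5 | $X_t(I+\kappa_t)(I+Z_rB)$ | $Z_rB$ | $\Lambda(Z_rB,A)$ |
| 6 | $X_t(I+\kappa_t)(I+X_r)$ | $X_r$ | $\Lambda(X_r,B)$ |

The last step $T$ is a copy of step 1 with $A=I$. Step 3 has six strings. Steps 2 and 4 have eight strings and are invariant under multiplication by $\kappa_t$, so their width is at most four. All these ties are small.

Define $\mathcal L$ by requiring a valid clock and imposing one condition on each helper. In the two slices next to its step 3, we require $Z_bP'=1$. In every other slice, we require $Z_b=1$. The helper is thus a coherent copy of $P'$ in those two slices, and it is $|0\rangle$ elsewhere. Undoing the copies identifies $\mathcal L$ with $\mathbb C^{T+1}\otimes\mathbb C^2\otimes\mathcal D$.

We claim that step $t$ preserves $\mathcal L$ and acts as $2h_t\otimes(I+S_t)$. This is immediate for steps 1, 5 and 6. Steps 2 and 4 equal $4h_t\otimes\Lambda(P',X_b)$, which makes or removes the copy. For step 3 there are two cases.

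- If $\kappa_t=-1$, then $Z_b=1$, and the six strings cancel in pairs.
- If $\kappa_t=+1$, then $Z_b$ acts as $P'$, and the bracket equals $2(I+X_rA)$.

*The change of frame.* Put $U_s=W_s\cdots W_1$. If an operator $Q$ anticommutes with $S$ and commutes with $R$, then conjugation by $\Lambda(S,R)$ sends $Q$ to $QR$. Within one gate, this gives the following frames.

| Slice | 0 | 1, 2 | 3, 4 | 5 | 6 |
|---|---|---|---|---|---|
| $U_sX_rU_s^\dagger$ | $X_r$ | $X_rA$ | $X_rA$ | $X_r$ | $X_r$ |
| $U_sZ_rU_s^\dagger$ | $Z_r$ | $Z_r$ | $Z_rB$ | $Z_rB$ | $Z_r$ |

Each $W_t$ is the identity on the $+1$ eigenspace of $S_t$. Therefore
$$U_t^\dagger(I+S_t)U_{t-1}=U_{t-1}^\dagger(I+S_t)U_{t-1}=I+\sigma_t.$$
Changing basis by $\sum_s\nu_s\otimes U_s$ gives item 1. For item 2, use $\nu_s$ and its products with the entries of the frame table. Each is a term with at most eight strings and width at most four.

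To find the net effect of the six steps, work in a joint eigenspace of $A$ and $B$. Unless $A=B=-1$, the nontrivial factors $W_t$ cancel in pairs. If $A=B=-1$, their product is
$$X_r(-Z_r)(-X_r)Z_r=-I.$$
The product is thus $\Lambda(A,B)$, and $U_{6j}=I\otimes C_j$. The term $\nu_{6j}\,|z\rangle\langle z|_q$ now gives item 3.

*The checks.* Use $|01\rangle\langle01|$ on adjacent clock qubits, $|0\rangle\langle0|$ on the first, and $|1\rangle\langle1|$ on the last. For each gate, with $t$ its third step, also use
$$\tfrac14(I-\kappa_t)(I-Z_b),\qquad\tfrac14(I+\kappa_t)(I-Z_bP').$$
These are projectors that are block diagonal in the clock. An invalid clock costs at least one. For a fixed valid clock value, the checks commute and their common kernel is the corresponding part of $\mathcal L$. ∎

### B.2 Proof of Lemma 3

A real unit vector $v$ has an entry of modulus at least $D^{-1/2}$. If $v\perp u$, it also has an entry of the opposite sign. Cauchy–Schwarz along a path between these entries gives $\langle v|\Delta|v\rangle\ge D^{-2}$. For $\Delta+|x\rangle\langle x|$, attach a new vertex of value zero to $x$ and use the same argument.

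Now split a vector into components in $u\otimes W$ and $u^\perp\otimes W$, with norms $a$ and $b$. The cross terms of $Y$ contribute at least
$$-2Dab\ge-0.01\,a^2-100D^2b^2.$$
The Laplacian contributes at least $200D^2b^2$. The diagonal blocks of $Y$ are $M$ and a positive semidefinite operator. Adding these contributions proves the bound. ∎

## Appendix C: Proof of Theorem 3

Each tie $a$ in Theorem 2 has a support $I_a$ of bounded size. On each qubit $q\in I_a$, it uses a single letter $\mu_{a,q}\in\{X,Z\}$. There are $O(n)$ ties. All penalty coefficients below can be chosen polynomially bounded.

*Making the strings alike.* Replace each qubit $q$ by a block of three qubits indexed by $\mathbb Z_3$. Position 0 holds the original qubit, position 1 holds $|0\rangle$, and position 2 holds $|+\rangle$. In tie $a$, replace each identity factor at $q\in I_a$ by $Z_{(q,1)}$ or $X_{(q,2)}$, according to $\mu_{a,q}$.

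Add large multiples of $I-Z_{(q,1)}$ and $I-X_{(q,2)}$, and treat their strings as further ties. They commute with every term, so the ground energy is unchanged. Every generator now has the form
$$G_a=\sum_{i\in\mathbb Z_3^{I_a}}c_a(i)\,M_{a,i},\qquad c_a(i)\in\{0,\pm1\},$$
where $M_{a,i}$ applies $\mu_{a,q}$ to position $i_q$ of each block $q\in I_a$.

*Completing the orbits.* Add three frame qubits for each block, two switch qubits for each pair $(a,i)$, and one marker qubit for each tie $a$. With $Z_a$ acting on the marker and $Z_{a,i},Z'_{a,i}$ on the switches, define
$$\widetilde G_a=Z_a\sum_i(Z_{a,i}+Z'_{a,i})\,M_{a,i}.$$
The strings of $\widetilde G_a$ commute, because they use one letter on each block.

Call a basis state of the frames and switches *valid* if two conditions hold. First, each frame contains a single 1, at some position $y_q$. Second,
$$Z_{a,i}+Z'_{a,i}=2c_a(i-y|_{I_a})\quad\text{for all }a,i.$$
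Let $\Phi$ count the violated conditions. A switch condition counts as violated whenever one of its frames is invalid. Then $\Phi$ is diagonal and $O(1)$-local. Put
$$\widetilde H=\alpha_0I+\tfrac12\sum_a\alpha_a\widetilde G_a+J\Phi+\sum_aJ_a(I-Z_a).$$
Choose $J$ larger than twice a norm bound for the first sum. Choose the $J_a$ distinct, and larger than $J$ and than every other Pauli coefficient outside the identity.

*The automorphisms.* Rotating a block together with its frame and the associated switch labels preserves $\widetilde H$. So does exchanging the two qubits of a switch. These permutations act transitively on the strings of each $\widetilde G_a$.

Every automorphism fixes each marker, since the coefficients $J_a$ identify them. The strings of $\widetilde G_a$ are the only multi-qubit terms containing $Z_a$, so they form exactly one orbit. All remaining orbits consist of $Z$ strings on frames, switches and markers. This proves item 1.

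*The sectors.* The frame, switch and marker values are conserved. Start in a valid sector with $y=0$ and all markers zero. There $\widetilde G_a=2G_a$, the remaining orbits act as scalars, and the penalties vanish. This proves item 2.

Every other valid sector with zero markers is an automorphic image of this one. All remaining sectors have higher energy, by the choice of $J$ and the $J_a$. This proves item 3. ∎
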